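# A Direct Proof of the Chang–Wu–Wang Minimax Inequality for Mixed Concave–Convex Functions and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the minimax theorem of Chang, Wu and Wang (*J. Math. Anal. Appl.* **186** (1994), 402–413, Theorem 2.1) in its full generality. The theorem concerns functions with values in a complete dense totally ordered space. They are quasi-convex and lower semi-continuous in a variable ranging over an interval space, and upper semi-continuous in a second variable whose level sets satisfy a connectedness and a compactness condition. The induction step of the proof consists of two applications of the definition of connectedness. In Sections 3 and 4 we deduce the accompanying variational inequality and coincidence theorems on compact interval spaces.

## 1. Introduction and Preliminaries

Many extensions of von Neumann's minimax theorem, among them that of Sion [12], rest on connectedness. This point of view goes back to Wu [14]. It was developed through the level set method of Joó [4] and the interval spaces of Stachó [13] (see also [6, 9]), and it underlies the theorem of Chang, Wu and Wang [1]. For the special case of Sion's theorem, elementary proofs were given by Komiya [8], Kindler [5], and Frenk and Kassay [2]. Komiya's method was recently carried over to Hadamard spaces by Kohsaka [7].

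The aim of this paper is to simplify the proof of [1, Theorem 2.1]. We keep the induction and the final compactness argument of [1], and replace the central step. In [1, 7, 8] that step assumes two level sets to be disjoint and derives an impossible partition of an interval. Here we find a common point of the two sets directly, by choosing first a point $c$ of the interval and then a point of the level set belonging to $c$. The proof uses no result from the literature.

We begin with the terminology of [1]. Topological spaces need not be Hausdorff, and the empty set counts as connected.

**Definition 1.1.** A totally ordered space $Z$ is *complete* if all its subsets have suprema (and hence infima). It is *dense* if, whenever $z<z'$, some $w\in Z$ satisfies $z<w<z'$.

**Definition 1.2** [13]. An *interval space* is a topological space $X$ in which each pair of points $a,b$ is assigned a connected set $[a,b]=[b,a]$ containing them. A subset of $X$ is *W-convex* if it contains $[a,b]$ whenever it contains $a$ and $b$. A mapping $g:X\to Z$ is *quasi-convex* if all the sets $\{x:g(x)\le z\}$ are W-convex.

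**Definition 1.3.** A mapping $g$ from a topological space to $Z$ is *upper semi-continuous* if all the sets $\{g\ge z\}$ are closed, and *lower semi-continuous* if all the sets $\{g>z\}$ are open.

We use the definition of connectedness in the following form.

**Proposition 1.1.** *Let a connected set $C$ be covered by two sets $P,Q$ which are both open or both closed. If $C$ meets each of them, then $C$ meets $P\cap Q$.*

*Proof.* Otherwise $C\cap P$ and $C\cap Q$ would disconnect $C$. ∎

## 2. Minimax Inequalities

**Theorem 2.1.** *Let $X$ be an interval space, $Y$ a topological space and $Z$ a complete dense totally ordered space. Given $f:X\times Y\to Z$, put $z^*=\inf_{x\in X}\sup_{y\in Y}f(x,y)$, and assume that*

(i) *each $f(x,\cdot)$ is upper semi-continuous;*

(ii) *$\bigcap_{x\in A}\{y\in Y:f(x,y)>z\}$ is connected whenever $A\subset X$ is finite and nonempty and $z\in Z$;*

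(iii) *each $f(\cdot,y)$ is quasi-convex, and its restriction to every interval $[a,b]$ is lower semi-continuous;*

(iv) *for some $x_0\in X$ and $z_0<z^*$, we have $f(x_0,y)<z_0$ outside a compact set $L\subset Y$.*

*Then some $\bar y\in Y$ satisfies $f(x,\bar y)\ge z^*$ for all $x\in X$, and*

$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y).$$

*Proof.* By (i), the sets $F(x,z)=\{y\in Y:f(x,y)\ge z\}$ are closed. We prove the following statement by induction on $n\ge1$.

> $(H_n)$ For all $x_1,\dots,x_n\in X$ and all $z<z^*$, some $y\in Y$ satisfies $f(x_i,y)>z$ for $i=1,\dots,n$.

The definition of $z^*$ gives $(H_1)$. Assume $(H_n)$, and take $n+1$ points $a,b,x_2,\dots,x_n$ and a level $z<z^*$. Choose $w$ with $z<w<z^*$, and put

$$T(x)=\{y\in Y: f(u,y)>w\ \text{ for } u=x,x_2,\dots,x_n\},\qquad x\in[a,b].$$

Each $T(x)$ is nonempty by $(H_n)$, and lies in $F(a,w)\cup F(b,w)$ by quasi-convexity. Hence the sets

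$$U=\{x\in[a,b]:T(x)\text{ meets }F(a,w)\},\qquad V=\{x\in[a,b]:T(x)\text{ meets }F(b,w)\}$$

cover $[a,b]$, with $a\in U$ and $b\in V$. Both are open in $[a,b]$, since by lower semi-continuity a point of $T(x)$ also belongs to $T(x')$ for all $x'$ near $x$. Proposition 1.1 gives a point $c\in U\cap V$.

The set $T(c)$ is connected by (ii). It is covered by the closed sets $F(a,w)$ and $F(b,w)$, and it meets both. Proposition 1.1 now gives a point

$$y\in T(c)\cap F(a,w)\cap F(b,w).$$

Thus $f(u,y)\ge w>z$ for $u=a,b,x_2,\dots,x_n$, which proves $(H_{n+1})$.

Applying $(H_n)$ at the largest of finitely many given levels, we see that the closed sets $F(x,z)$, with $x\in X$ and $z<z^*$, have the finite intersection property. One of them, $F(x_0,z_0)$, lies in the compact set $L$, so they have a common point $\bar y$. By density, $f(x,\bar y)\ge z^*$ for all $x$. Hence $\sup_y\inf_x f(x,y)\ge z^*$, and the reverse inequality holds for every function. ∎

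*Remark 1.* Intervals are connected, so (iii) follows from the corresponding hypothesis in [1]. The other hypotheses are those of [1]. Theorem 2.1 therefore contains the whole of [1, Theorem 2.1].

For real-valued $f$ one takes $Z=[-\infty,+\infty]$. Condition (ii) is then needed only at real levels, because $w$ lies strictly between two elements of $Z$.

*Remark 2.* The proof in [1], like Komiya's proof [8] as presented in [7, Section 3], classifies the points $x$ of the interval according to which of the two end sets *contains* the level set at $x$. That classification requires three steps:

1. assuming that the conclusion fails, and deducing that the end sets are separated;
2. proving that every intermediate level set lies wholly in exactly one of them;
3. proving, with a net or a sequence and with the help of the first two steps, that membership in a class passes to limits.

Komiya's proof also carries two nested families of level sets along the segment. It then needs a second lemma, which passes from two points to finitely many by restricting the domain of the function.

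None of these steps occurs above. We ask which end set $T(x)$ *meets*, so $U$ and $V$ are open by lower semi-continuity alone, with no disjointness or connectedness involved. The connectedness of $[a,b]$ can therefore be used first, and the induction step then needs (ii) for just one set, $T(c)$.

*Remark 3.* The ingredients are classical, and our contribution is the direct arrangement of the induction step. The two uses of Proposition 1.1 adapt the reasoning behind a known fact: a lower semi-continuous set-valued mapping with nonempty connected values carries connected sets to connected sets (see Hiriart-Urruty [3]). Ricceri [10, 11] has used related facts about connected graphs to prove minimax theorems in which one variable ranges over a real interval. The step-by-step comparison in Remark 2 refers to the texts of [1] and [7]. We have not made such a comparison with [2, 5, 6, 9].

**Corollary 2.2** (Sion [12]). *Let $X$ and $Y$ be nonempty convex subsets of real topological vector spaces, with $Y$ compact. If $f:X\times Y\to\mathbb R$ is quasi-convex and lower semi-continuous in $x$, and quasi-concave and upper semi-continuous in $y$, then $\sup_y\inf_x f=\inf_x\sup_y f$.*

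*Proof.* Take the line segments as intervals. The sets in (ii) are convex, hence connected. If $z^*=-\infty$ the equality is trivial. Otherwise (iv) holds with $L=Y$, and Theorem 2.1 applies. ∎

## 3. Applications to Variational Inequalities

The point $\bar y$ of Theorem 2.1 gives the variational inequality of [1] at once.

**Theorem 3.1** [1, Theorem 3.1]. *Let $X$ be a nonempty compact interval space, and let $\varphi:X\times X\to\mathbb R$ satisfy* (i)–(iii) *of Theorem 2.1 with $Y=X$ and real levels $z$. Suppose that each $\varphi(\cdot,y)$ is lower semi-continuous on $X$ and that $\varphi(x,x)\le0$ for all $x$. Then some $x^*\in X$ satisfies $\varphi(x^*,y)\le 0$ for every $y\in X$.*

*Proof.* The lower semi-continuous function $\sup_y\varphi(\cdot,y)$ attains its infimum $z^*$ at a point $x^*$. In particular $z^*>-\infty$, so (iv) holds with $L=X$. Theorem 2.1 and Remark 1 give a point $\bar y$ such that

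$$\varphi(x^*,y)\le z^*\le\varphi(\bar y,\bar y)\le0\qquad\text{for all }y\in X. \qquad ∎$$

## 4. Applications to Coincidence Point Problems

Under the hypotheses of [1, Theorem 4.1], the point $\bar y$ is a coincidence point, and its image lies in every value of the set-valued mapping.

**Theorem 4.1.** *Let $X$ be a nonempty compact interval space and $Y$ a topological space. Let $S:X\to Y$ be continuous, let $\Phi:X\to2^Y$ have closed values, and put $K(x)=S^{-1}(\Phi(x))$. Assume that*

(i) *each $K(x)$ is nonempty, and $\bigcap_{x\in A}K(x)$ is connected for every nonempty finite $A\subset X$;*

(ii) *for each $u\in X$, the set $\{x\in X:u\notin K(x)\}$ is closed and W-convex.*

*Then some $x^*\in X$ satisfies $S(x^*)\in\Phi(x)$ for all $x\in X$. In particular, $S(x^*)\in\Phi(x^*)$.*

*Proof.* Take $Z=[0,1]$, and define $f:X\times X\to Z$ by $f(x,u)=1$ if $u\in K(x)$ and $f(x,u)=0$ otherwise. Each $K(x)$ is closed, so the hypotheses give conditions (i)–(iii) of Theorem 2.1. Moreover $z^*=1$, and (iv) holds with $L=X$ and $z_0=0$. The resulting point $x^*=\bar y$ belongs to every $K(x)$. ∎
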